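\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[body={15.2true cm,23true cm}]{geometry}
\newtheorem{theorem}{Theorem}

\title{On the Sharp Inner Tolerance for Local Linear Convergence of the
Hermitian Inexact Rayleigh Quotient Iteration with the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Hermitian inexact Rayleigh quotient iteration (RQI) with Lanczos inner
solves, Jia proved local linear convergence under the growing inner tolerance
$c/\|r_k\|$, where $r_k$ is the outer residual. His constant $c$ decays with the
square of the spectral spread. We determine how large $c$ can be. Let the wanted
eigenvalue be simple and interior, at distances $a$ and $b$ from its two
neighbors. For every such matrix, in exact arithmetic, the method is locally
linearly convergent if and only if $c<c_*=\sqrt{ab/2}$. Below $c_*$ the eigenvalue
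error decreases monotonically in an explicit neighborhood that is independent of
the spread and the dimension, and we find the exact worst-case convergence factor
for given gaps. Above $c_*$ the eigenvector is unstable. For suitable $3\times3$
matrices, with $c/c_*$ arbitrarily close to one, the method fails to converge from
an open set of starting vectors that accumulates at the eigenvector. For Jia's
second tolerance $\alpha/\sin\phi_k$, where $\phi_k$ is the error angle, the sharp
threshold over all Hermitian matrices is $\alpha=1/\sqrt2$. The value $c_*$ is
also the sharp threshold over all positive definite preconditioners tuned to fix
the current vector. For the tuning ${\cal Q}u_k=Au_k$, no positive threshold
depends on the gaps alone.
\end{abstract}

\section{Introduction}\label{intro}

Let $A\in\mathbb{C}^{n\times n}$, $n\ge2$, be Hermitian. We want a simple
eigenvalue $\lambda$ and its unit eigenvector $x$. Let $a$ and $b$ be the distances
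from $\lambda$ to the nearest smaller and the nearest larger eigenvalue. A missing
neighbor is at distance $\infty$, and $1/\infty=0$. We put
\begin{equation}\label{defs}
g=\min\{a,b\},\qquad \beta=\frac{\lambda_{\max}-\lambda_{\min}}{g},\qquad
c_*=\sqrt{\frac{ab}{2}} .
\end{equation}
Given a unit vector $u_k$ with Rayleigh quotient $\theta_k$, the Rayleigh quotient
iteration (RQI) \cite{parlett} solves $(A-\theta_kI)w=u_k$ and normalizes the
solution. The inexact RQI uses an iterative solver and leaves an inner residual of
norm $\xi_{k+1}$. The question is how large $\xi_{k+1}$ may be in terms of the
outer residual $r_k=(A-\theta_kI)u_k$ or the angle $\phi_k=\angle(u_k,x)$.

The classical local theory gives quadratic convergence for $\xi_{k+1}\le\xi<1$; see
Smit and Paardekooper \cite{smit}, van den Eshof \cite{eshof}, Simoncini and
Eld\'en \cite{se}, and Berns-M\"uller, Graham and Spence \cite{bgs}. Refined
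analyses are due to Notay \cite{notay03} and, for minimal residual solvers, to Xue
and Elman \cite{xe}, Xue and Szyld \cite{xs} and Jia \cite{jiaminres}. Jia
\cite{jia} found that the Lanczos method permits tolerances that tend to infinity.
His Theorems 4 and 5 give local linear convergence under either of the conditions
\begin{align}
\xi_{k+1}\|r_k\|&\le c, \label{test}\\
\xi_{k+1}\sin\phi_k&\le\alpha, \label{angletest}
\end{align}
provided that
\begin{equation}\label{jiaconst}
c<\frac{g}{8\beta^2+2},\qquad \alpha<\frac1{2\beta+1}.
\end{equation}
He regards the dependence on $\beta$ as the obstacle to a practical criterion of
this type. We know of no later work that determines the admissible constants.

We prove that the spread plays no role. For every matrix and every simple interior
eigenvalue, condition (\ref{test}) gives local linear convergence {\em if and only
if $c<c_*$}. This enlarges the range in (\ref{jiaconst}) by a factor of more than
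$5\beta^2$. The threshold involves the geometric mean of the two gaps, so it can
exceed the smaller gap $g$ by any factor. In that range a convergent sequence
$\|r_k\|$ may rise at every second step, and an argument that contracts the
residual step by step cannot succeed. We show instead that $|\theta_k-\lambda|$
contracts, even though $\theta_k$ may jump from one side of $\lambda$ to the other.
We also obtain the exact worst-case convergence factor for given $a$ and $b$, and
we prove that (\ref{angletest}) suffices for every $\alpha<1/\sqrt2$.

The lower bounds use no contrived inner solves: Lanczos is stopped at the first
step that satisfies (\ref{test}). For $c>c_*$ the eigenvector is unstable for every
matrix. For $c>\sqrt2\,c_*$, every matrix has arbitrarily good starting vectors
whose $x$-component is destroyed in one step. There are also $3\times3$ matrices,
with $c/c_*$ as close to one as we wish, for which the method oscillates forever
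from an open set of starting vectors. These examples show that the constant
$1/\sqrt2$ for (\ref{angletest}) cannot be increased either.

The threshold also separates the two tunings of Freitag and Spence
\cite{fsjd,fstuned}. With ${\cal Q}u_k=u_k$, the value $c_*$ is valid for all
positive definite preconditioners at once, and it is sharp for every matrix when
$\lambda$ is interior. With ${\cal Q}u_k=Au_k$, the tuning used in \cite{jia},
there is no positive threshold in terms of $a$ and $b$.

We rely on several earlier ideas. A Galerkin step of the inexact RQI is a step of
the simplified Jacobi--Davidson method, as shown in \cite{se} and, with
preconditioning, in \cite{fsjd}. Exact relations between the inner and outer
quantities of that method were developed by Notay \cite{notay02} and by
Hochstenbach and Notay \cite{hn}. The identities in Theorem~\ref{step} are of this
kind. For the smallest eigenvalue, where $c_*=\infty$, it is known that locally any
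number of conjugate gradient steps lowers the Rayleigh quotient \cite{notay02}, so
the new content of the threshold concerns interior eigenvalues. Our lower bounds
start from an indefinite version of the steepest descent zigzag of Akaike
\cite{akaike} and Forsythe \cite{forsythe}. All the proofs are given in full.

Section~\ref{general} proves convergence below $c_*$ for general Galerkin solvers.
Section~\ref{lanczos} treats the unpreconditioned Lanczos method, and
Section~\ref{precond} the two tunings. Section~\ref{example} constructs the
oscillating example, and Section~\ref{conc} concludes.

Arithmetic is exact throughout. The superscript $*$ is the conjugate transpose,
$\|\cdot\|$ is the 2-norm, and $X\asymp Y$ means that $X/Y$ lies between two
positive constants.

\section{The inexact RQI and a general theory for Galerkin solvers}\label{general}

One step of the inexact RQI reads
\begin{equation}\label{irqi}
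\theta_k=u_k^*Au_k,\qquad (A-\theta_kI)w_{k+1}=u_k+\xi_{k+1}d_{k+1},\qquad
u_{k+1}=\frac{w_{k+1}}{\|w_{k+1}\|},
\end{equation}
with $\|d_{k+1}\|=1$. We write $E_k=\theta_k-\lambda$. When discussing a single
step we drop the indices and mark the new outer quantities by a prime.

We call (\ref{irqi}) a {\em Galerkin step} if $\xi d$ is orthogonal to $u$ and $w$.
This holds for the Galerkin method on any subspace that contains $u$. In a {\em
Lanczos step} the subspace is the Krylov subspace ${\cal K}_m(A,u)$. There is no
iterate for $m=1$, so a Lanczos step has $m\ge2$ and also satisfies $\xi d\perp r$.
A {\em run} is a finite or infinite sequence of steps, and asymptotic statements
refer to infinite runs. Near $x$, a Lanczos step that meets the tolerance exists
whenever $\theta_k\ne\lambda$, because Lanczos eventually finds the exact solution.

Three convergence factors will occur:
\[
\gamma_-(c)=\frac{c}{\sqrt{ab-c^2}},\qquad
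\gamma_+(c)=\frac{2c}{g+\sqrt{g^2+4c^2}},\qquad
\gamma_L(c)=\frac{c}{c+g}.
\]
They are nondecreasing in $c$. We always have $\gamma_L\le\gamma_+<1$, whereas
$\gamma_-<1$ exactly when $c<c_*$. The following inequality is the source of the
geometric mean.

\begin{theorem}\label{key}
Let $G$ be Hermitian with eigenvalues in $[-1/a,1/b]$, and let $0<c<\sqrt{ab}$. For
vectors $r$ and $f$ put $\eta=r^*Gr$ and $\hat\eta=f^*Gf$. Suppose that
\begin{equation}\label{keyhyp}
f^*Gr=\hat\eta,\qquad \eta\ne\hat\eta,\qquad \|r\|\,\|f\|\le c\,|\eta-\hat\eta| .
\end{equation}
Then $\eta\ne0$, and $q=\hat\eta/\eta$ satisfies
$-\gamma_-(c)^2\le q\le\gamma_+(c)^2$. If $f\perp r$, then $q\le\gamma_L(c)^2$.
\end{theorem}

\begin{proof}
Put $\Delta=\eta-\hat\eta$. The matrix
\[
(r,f)^*G\,(r,f)=\begin{pmatrix}\eta&\hat\eta\\ \hat\eta&\hat\eta\end{pmatrix}
\]
has determinant $\hat\eta\Delta$. Suppose that this is negative. Then $r$ and $f$
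are independent, and the compression of $G$ to their span has one eigenvalue in
$[-1/a,0)$ and one in $(0,1/b]$. The determinant is the product of these
eigenvalues and the Gram determinant of $r$ and $f$. Hence
\[
-\hat\eta\Delta\le\frac{\|r\|^2\|f\|^2}{ab}\le\frac{c^2\Delta^2}{ab}.
\]
This inequality is trivial if $\hat\eta\Delta\ge0$. In both cases
$\eta/\Delta=1+\hat\eta/\Delta\ge1-c^2/(ab)>0$. Since $1-q=\Delta/\eta$, we get
$-\gamma_-(c)^2\le q<1$.

Now let $q>0$. From here on we use only $\|G\|\le1/g$, so we may assume $\eta>0$.
The numbers $X=\|r\|^2-g\eta$ and $Y=\|f\|^2-g\hat\eta$ are nonnegative, and the
Cauchy--Schwarz inequality gives
\[
c(1-q)\eta\ge\sqrt{(g\eta+X)(g\hat\eta+Y)}\ge g\eta\sqrt q+\sqrt{XY}.
\]
Thus $c(1-q)\ge g\sqrt q$, which means $\sqrt q\le\gamma_+(c)$. If $f\perp r$, the
positive semidefinite matrix $(r,f)^*(I-gG)(r,f)$ has diagonal entries $X,Y$ and
off-diagonal entries $-g\hat\eta$. Then $\sqrt{XY}\ge g\eta q$, so
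$c(1-q)\ge g\sqrt q\,(1+\sqrt q)$. This is $\sqrt q\le\gamma_L(c)$.
\end{proof}

Next we put a Galerkin step into this form. Let $B$ be the compression of
$A-\theta I$ to $u^\perp$. For $\phi<\pi/2$, let $y\perp u$ be the vector for which
$u+y$ is a multiple of $x$. Then $\|y\|=\tan\phi$.

\begin{theorem}\label{step}
Suppose that $\rho=\cos^2\phi-|E|/g>0$. Then $G=B^{-1}$ exists, the eigenvalues of
$\rho G$ lie in $[-1/a,1/b]$, and
\begin{equation}\label{eta}
E=-r^*y,\qquad \eta:=r^*Gr=(1+\nu)E\ \mbox{ with }\
0\le\nu\le\frac{\sin^2\phi}{\rho},\qquad \|Gr\|\le\frac{\sin\phi}{\rho}.
\end{equation}
If a Galerkin step satisfies $\xi\|r\|\le c<\rho\sqrt{ab}$, then $w$ is a multiple
of $u+t$ for some $t\perp u$, and $f=r+Bt$ satisfies {\rm(\ref{keyhyp})}. Moreover
$\eta\neq0$, and with $q=f^*Gf/\eta$,
\begin{equation}\label{update}
1-\frac{E'}{E}=\frac{(1-q)(1+\nu)}{1+\|t\|^2},\qquad
\sin\phi'\le\|t-y\|\le\|Gf\|+\frac{|E|\tan\phi}{\rho g}.
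\end{equation}
\end{theorem}

\begin{proof}
Let $K=B+EI$, the compression of $A-\lambda I$. If $Kv=\mu v$ with $0\ne v\perp u$,
then $(A-(\lambda+\mu)I)v=\zeta u$ for some $\zeta$. If $\mu=0$, multiplying by
$x^*$ gives $\zeta=0$. Then $v$ is a multiple of $x$, which contradicts $v\perp u$.
If $0<\mu<b\cos^2\phi$, then $\zeta\ne0$, and $u^*v=0$ yields the contradiction
\[
0=u^*(A-(\lambda+\mu)I)^{-1}u\le-\frac{\cos^2\phi}{\mu}+\frac{\sin^2\phi}{b-\mu}<0 .
\]
Negative $\mu$ are treated in the same way. So $K$ has no eigenvalue in
$(-a\cos^2\phi,b\cos^2\phi)$, and $B$ has none in $(-\rho a,\rho b)$. It follows
that $(\rho G+I/a)(\rho G-I/b)$ is negative semidefinite. As $|1/b-1/a|\le1/g$,
\begin{equation}\label{Gv}
\|Gv\|^2\le\frac{|v^*Gv|}{\rho g}+\frac{\|v\|^2}{\rho^2ab}\qquad\mbox{for all }v\perp u .
\end{equation}

The components of $(A-\lambda I)(u+y)=0$ along $u$ and $u^\perp$ are $E+r^*y=0$ and
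$r+Ky=0$. Therefore
\begin{equation}\label{Gr}
-Gr=KGy=y+EGy,\qquad \eta=E+E\,y^*KGy .
\end{equation}
The eigenvalues of $KG$ are $\mu/(\mu-E)$, where $\mu$ is an eigenvalue of $K$.
They are positive because $|\mu|>|E|$, and they are at most
$1+|E|/(\rho g)=\cos^2\phi/\rho$. This proves (\ref{eta}) with $\nu=y^*KGy$.

Now consider the step. If $w\perp u$, then $r^*w=1$ and $Bw=\xi d\perp w$. Applying
(\ref{Gv}) to $v=\xi d$ gives $1\le\|r\|^2\|w\|^2\le c^2/(\rho^2ab)<1$, which is
impossible. So $w=\zeta(u+t)$ with $\zeta\ne0$ and $t\perp u$. From
\[
(A-\theta I)(u+t)=(r^*t)\,u+f
\]
we obtain $\zeta\,r^*t=1$ and $\xi d=\zeta f$. Hence $\xi=\|f\|/|r^*t|$ and
$f\perp t$. Since $t=G(f-r)$, we get $f^*Gr=f^*Gf=\hat\eta$ and
$r^*t=\hat\eta-\eta$. This proves (\ref{keyhyp}). Theorem~\ref{key}, applied to
$\rho G$ with $c/\rho$ in place of $c$, gives $\eta\ne0$.

The same equation gives $\theta'-\theta=(\hat\eta-\eta)/(1+\|t\|^2)$, which is the
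first part of (\ref{update}). Finally, $\phi'=\angle(u+t,u+y)$ and $\|u+t\|\ge1$,
so $\sin\phi'\le\|t-y\|$. By (\ref{Gr}), $t-y=Gf+EGy$.
\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{main}
Let $0<c<c_*$ and $\delta=1-c^2/c_*^2$. Consider a run of Galerkin steps that
satisfy {\rm(\ref{test})}, with
\begin{equation}\label{basin}
|\theta_0-\lambda|\le\frac{\delta g}{100},\qquad \sin^2\phi_0\le\frac{\delta}{25}.
\end{equation}
There is a $\bar\gamma<1$, depending only on $c/a$ and $c/b$, such that for all $k$
\begin{equation}\label{contraction}
|\theta_{k+1}-\lambda|\le\bar\gamma^2\,|\theta_k-\lambda|,\qquad
\sin^2\phi_{k+1}\le\frac{4|\theta_k-\lambda|}{g}.
\end{equation}
Furthermore,
\begin{equation}\label{rate}
\limsup_{k\to\infty}\left|\frac{\theta_{k+1}-\lambda}{\theta_k-\lambda}\right|\le\gamma^2,
\qquad \limsup_{k\to\infty}\,(\sin\phi_k)^{1/k}\le\gamma,
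\end{equation}
with $\gamma=\max\{\gamma_-(c),\gamma_+(c)\}$ in general and
$\gamma=\max\{\gamma_-(c),\gamma_L(c)\}$ for Lanczos steps.
\end{theorem}

\begin{proof}
Assume that the current vector satisfies (\ref{basin}). Then
$\rho\ge1-\delta/20\ge0.95$, $\nu\le0.043\delta$, $\tan\phi\le0.21$, and
\[
\kappa:=\frac{c^2}{\rho^2ab}\le\frac{1-\delta}{2(1-0.1\delta)}\le\frac{1-0.9\delta}{2}.
\]
Theorem~\ref{step} applies, and Theorem~\ref{key} for $\rho G$ and $c/\rho$ gives
\begin{equation}\label{qrange}
-\frac{\kappa}{1-\kappa}=-\gamma_-(c/\rho)^2\le q\le\gamma_+(c/\rho)^2 .
\end{equation}
In particular $|q|<1$. Since $|\eta|\le\|r\|^2/(\rho g)$, (\ref{keyhyp}) implies
$\|f\|^2\le4c^2\eta^2/\|r\|^2\le4c^2|\eta|/(\rho g)$. By (\ref{Gv}) and (\ref{eta}),
\[
\|Gf\|^2\le(1+4\kappa)\frac{|\eta|}{\rho g}\le3.3\,\frac{|E|}{g}.
\]
As $\sqrt{|E|/g}\le0.1$, (\ref{update}) now gives
$\sin\phi'\le\|t-y\|\le2\sqrt{|E|/g}$. This is the second part of
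(\ref{contraction}). It also shows that $\|t\|\le0.41$, so $\|t\|^2\le1/5$. From
(\ref{update}) and (\ref{qrange}) we get
\[
\frac56\left(1-\gamma_+(c/0.95)^2\right)\le1-\frac{E'}{E}\le
\frac{2(1+0.043\delta)}{1+0.9\delta}.
\]
Both bounds lie in $(0,2)$ and depend only on $c/a$ and $c/b$. This proves the
first part of (\ref{contraction}). The new vector again satisfies (\ref{basin}),
so (\ref{contraction}) holds for all $k$ by induction.

It follows that $\rho\to1$, $\nu\to0$ and $t\to0$ along the run. Hence
$E'/E-q\to0$, and (\ref{rate}) follows from (\ref{qrange}) and (\ref{contraction}).
In a Lanczos step $f$ is a multiple of $\xi d$. So $f\perp r$, and $\gamma_L$ may
replace $\gamma_+$ in (\ref{qrange}).
\end{proof}

{\bf Remark 1}. Neither $n$ nor $\beta$ enters Theorem~\ref{main}. To use
(\ref{test}) one needs only a lower bound for $ab$. Any $c<g/\sqrt2$ is admissible.

{\bf Remark 2}. The vector $f$ is the residual of the Jacobi--Davidson correction
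equation $Bt=-r$. Conversely, if $t\perp u$, $f\perp t$ and $r^*t\ne0$, then
$w=(u+t)/(r^*t)$ defines a Galerkin step. So Theorem~\ref{main} also covers the
simplified Jacobi--Davidson method with any Galerkin inner solver and the stopping
test $\|f\|\,\|r\|\le c\,|r^*t|$. An extension to that method was proposed in
\cite[Section 6]{jia}.

\section{Sharp tolerances for the inexact RQI with the unpreconditioned Lanczos}
\label{lanczos}

By {\em earliest stopping} we mean that $m$ is the smallest index for which the
Lanczos iterate exists and satisfies (\ref{test}). For $r\ne0$ the iterate with
$m=2$ always exists. Direct substitution shows that it is given by
\begin{equation}\label{twostep}
w=\frac{(A-\sigma I)u}{\|r\|^2},\qquad \sigma=\frac{r^*Ar}{\|r\|^2},\qquad
\xi^2\|r\|^2=\frac{\|(A-\sigma I)r\|^2}{\|r\|^2}-\|r\|^2 .
\end{equation}

We first study this step in a three dimensional invariant subspace. Lanczos steps
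are invariant under shifts of $A$, so we take $\lambda=0$. Let $\mu_1<\mu_2$ be
nonzero eigenvalues with unit eigenvectors $z_1,z_2$. Let $u$ be a unit multiple of
$x+p_1z_1+p_2z_2$ with $p_1p_2\ne0$. The phases of $p_1$ and $p_2$ play no role, and
we describe $u$ by its amplitude $N>0$ and its direction $\omega\in\mathbb{R}$:
\[
|\mu_1p_1|^2=Ne^{-\omega},\qquad |\mu_2p_2|^2=Ne^{\omega}.
\]
Define
\[
h(\omega)=\frac{\mu_2-\mu_1}{2\cosh\omega},\qquad
s(\omega)=\frac{\mu_1e^{-\omega}+\mu_2e^{\omega}}{2\cosh\omega},\qquad
\Lambda(\omega)=\frac{h(\omega)^2}{h(\omega)^2+\mu_1\mu_2}.
\]

\begin{theorem}\label{zigzag}
As $N\to0$, uniformly for $(\omega,\mu_1,\mu_2)$ in compact sets, we have
$\|r\|^2\asymp\sin^2\phi\asymp N$ and
\begin{equation}\label{EN}
E=N\left(\frac{e^{-\omega}}{\mu_1}+\frac{e^{\omega}}{\mu_2}\right)(1+O(N)).
\end{equation}
The Lanczos step with $m=2$ satisfies
\begin{equation}\label{accept}
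\sigma=s(\omega)+O(N),\qquad \xi\|r\|=h(\omega)+O(N).
\end{equation}
On compact sets where $h^2+\mu_1\mu_2\ne0$, we also have $|E|\asymp N$ and
\begin{equation}\label{map}
\omega'=-\omega+O(N),\qquad \frac{E'}{E}=\Lambda(\omega)+O(N),\qquad
\frac{\|r'\|}{\|r\|}=\frac{h(\omega)}{|s(\omega)|}+O(N).
\end{equation}
If $E\ne0$, the step with $m=3$ is exact and satisfies
\begin{equation}\label{exact}
\omega'=\omega+\log|\mu_1/\mu_2|+O(N),\qquad N'\asymp NE^2 .
\end{equation}
\end{theorem}

\begin{proof}
Formula (\ref{EN}) follows from
$E=(\mu_1|p_1|^2+\mu_2|p_2|^2)/(1+|p_1|^2+|p_2|^2)$. Up to a common factor
$1+O(N)$, the squared moduli of the components of $r$ along $x,z_1,z_2$ are
\begin{equation}\label{weights}
E^2,\qquad Ne^{-\omega}(1-E/\mu_1)^2,\qquad Ne^{\omega}(1-E/\mu_2)^2 .
\end{equation}
So $\|r\|^2=2N\cosh\omega\,(1+O(N))$ and $\sigma=s(\omega)+O(N)$. One checks that
\begin{equation}\label{ids}
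\mu_2-s(\omega)=he^{-\omega},\qquad s(\omega)-\mu_1=he^{\omega},\qquad
s(\omega)s(-\omega)=h^2+\mu_1\mu_2 .
\end{equation}
A distribution on $\{\mu_1,\mu_2\}$ with mean $s$ has variance
$(\mu_2-s)(s-\mu_1)=h^2$. With (\ref{twostep}), this proves (\ref{accept}).

If $h^2+\mu_1\mu_2\neq0$, then $s(\pm\omega)\ne0$. The step gives
$p_i'=p_i(\sigma-\mu_i)/\sigma$, and hence
\begin{equation}\label{omegaprime}
\omega'=\omega+\log\frac{\mu_2-\sigma}{\sigma-\mu_1}=-\omega+O(N),\qquad
N'=N\frac{h(\omega)^2}{s(\omega)^2}(1+O(N)).
\end{equation}
The first bracket in (\ref{EN}) equals $2s(-\omega)\cosh\omega/(\mu_1\mu_2)$. So
$|E|\asymp N$, and (\ref{map}) follows from (\ref{omegaprime}) and (\ref{ids}).
The exact step gives $p_i'=p_iE/(E-\mu_i)$, which proves (\ref{exact}).
\end{proof}

We will use the following consequence. Let $J$ be a compact interval on which
$|\Lambda|$ is finite and different from one. Suppose that the steps $i=0,\dots,k$
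all have $m=2$, $|\omega_i|\in J$ and $N_i$ sufficiently small. By (\ref{map}),
$|E_i|$ increases or decreases geometrically. Summing the errors in $\omega$ gives
\begin{equation}\label{drift}
\bigl|\,|\omega_{k+1}|-|\omega_0|\,\bigr|\le C\max\{|E_0|,|E_k|\},
\end{equation}
with $C$ independent of $k$.

We call the method {\em locally linearly convergent} if there are constants $M$ and
$\gamma<1$ such that $\sin\phi_k\le M\gamma^k\sin\phi_0$ for every run with
sufficiently small $\phi_0$.

\begin{theorem}\label{sharp}
Let $\lambda$ be a simple interior eigenvalue of any Hermitian matrix $A$. Apply
the inexact RQI with Lanczos, the test {\rm(\ref{test})} and earliest stopping.
\begin{enumerate}
\item[\rm(i)] The method is locally linearly convergent if and only if $c<c_*$.
\item[\rm(ii)] If $c>c_*$, there is a $\phi_*>0$ such that every neighborhood of
$x$ contains a nonempty open set of starting vectors with $\sup_k\phi_k>\phi_*$.
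\item[\rm(iii)] If $c>\sqrt2\,c_*$, every neighborhood of $x$ contains a starting
vector with $u_k\perp x$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c<c_*$, then (\ref{contraction}) and $|E_0|\le\beta g\sin^2\phi_0$ give
$\sin\phi_k\le2\sqrt\beta\,\bar\gamma^{k-1}\sin\phi_0$ for $k\ge1$. For the
remaining claims take $\mu_1=-a$ and $\mu_2=b$. Then $h$ takes every value in
$(0,\sqrt{ab}\,]$, and $\Lambda=-\gamma_-(h)^2$ for $h<\sqrt{ab}$.

Let $c\ge c_*$. Fix $\omega_0$ with $h(\omega_0)<c_*$, and fix an even $k$. For
small $N_0$ the first $k$ steps have $m=2$. As $N_0\to0$, Theorem~\ref{zigzag} gives
$\omega_k\to\omega_0$ and $E_k/E_0\to\Lambda(\omega_0)^k$, so
$\sin\phi_k/\sin\phi_0\to\gamma_-(h(\omega_0))^k$. Local linear convergence would
therefore require $\gamma\ge\gamma_-(h(\omega_0))$. The right side tends to one as
$h(\omega_0)\uparrow c_*$. This proves (i).

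For (ii), choose a compact interval $J\subset(0,\infty)$ of positive length on which
$c_*<h<\min\{c,\sqrt{ab}\}$, and let $\omega_0$ be its midpoint. Fix a small
$E_*>0$. While $|\omega_k|\in J$ and $|E_k|\le E_*$, the step with $m=2$ satisfies
(\ref{test}) strictly and multiplies $|E_k|$ by at least a fixed factor greater than
one. If $E_*$ is small enough, (\ref{drift}) keeps $|\omega_k|$ in $J$ during all
these steps. So however small $N_0$ is, there is a $k$ with $|E_k|>E_*$, and then
$\sin^2\phi_k>E_*/(\beta g)$. Only finitely many strict inequalities are involved,
and (\ref{twostep}) is continuous in $u$ wherever $r\ne0$. The conclusion thus holds
in a neighborhood of $u_0$ in the whole unit sphere.

For (iii), note that $s$ changes sign at $\hat\omega=\frac12\log(a/b)$, where
$h(\hat\omega)=\sqrt{ab}<c$. By (\ref{accept}) and the intermediate value theorem,
for every small $N$ there is an $\omega$ near $\hat\omega$ such that
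$\sigma=\lambda$ and the step with $m=2$ is accepted. Then $u_1$ is a multiple of
$(A-\lambda I)u_0$, so $u_1\perp x$. All later iterates are polynomials in $A$
applied to $u_1$.
\end{proof}

The convergence factor below the threshold is sharp as well.

\begin{theorem}\label{exactrate}
Fix $a$, $b$ and $0<c<c_*$. Consider all Hermitian matrices with these gaps and all
infinite runs of Lanczos steps that satisfy {\rm(\ref{test})} and
{\rm(\ref{basin})}. The supremum of $\limsup_k(\sin\phi_k)^{1/k}$ over these runs is
\[
\max\left\{\frac{c}{\sqrt{ab-c^2}},\ \frac{c}{c+g}\right\}.
\]
It is the same if only earliest stopping is allowed.
\end{theorem}

\begin{proof}
The upper bound is (\ref{rate}). Let $0<\tilde c<c$, and assume $g=b$, replacing $A$
by $-A$ if necessary. If $a<\infty$, take $(\mu_1,\mu_2)=(-a,b)$ and
$h(\omega_0)=\tilde c$. This gives $|\Lambda(\omega_0)|=\gamma_-(\tilde c)^2$.
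For the second term, use a matrix that has the eigenvalues
$(\mu_1,\mu_2)=(b,b+2\tilde c)$, and take $\omega_0=0$. This gives
$h(\omega_0)=\tilde c$ and $\Lambda(\omega_0)=\gamma_L(\tilde c)^2$.

In both cases $|\Lambda(\omega_0)|<1$. By (\ref{drift}) and induction, a
sufficiently small $N_0$ keeps all $|\omega_k|$ as close to $|\omega_0|$ as we wish.
Every step is then accepted at $m=2$, and all the ratios $|E_{k+1}/E_k|$ are as
close to $|\Lambda(\omega_0)|$ as we wish. Since $\sin^2\phi_k\asymp|E_k|$, letting
$\tilde c\uparrow c$ completes the proof.
\end{proof}

{\bf Remark 1}. In the first of these two examples, $s(\omega_0)$ and $s(-\omega_0)$
lie in $(-a,b)$ and have opposite signs by (\ref{ids}). One of them has modulus less
than $g$. So for small $N_0$, (\ref{map}) gives $\|r_{k+1}\|/\|r_k\|>\tilde c/g$ at
every second step. If one gap is more than twice the other, we can take
$g<\tilde c<c_*$. The residual norm then rises infinitely often in a linearly
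convergent run.

\smallskip
We turn to condition (\ref{angletest}). Here the residual norms do decrease.

\begin{theorem}\label{angle}
Let $0<\alpha<1/\sqrt2$ and put $\varepsilon_k=\|r_k\|/g$. Consider a run of Lanczos
steps that satisfy {\rm(\ref{angletest})}, with $|\theta_0-\lambda|\le g/2$ and
$\varepsilon_0\le\frac15\sqrt{1-2\alpha^2}$. Then $\sin\phi_k\le2\varepsilon_k$ and
\begin{equation}\label{anglerate}
\frac{\|r_{k+1}\|^2}{\|r_k\|^2}\le
\frac{\alpha^2+4\varepsilon_k^2}{1-\alpha^2-14\varepsilon_k^2}<1
\end{equation}
for all $k$. So the run converges linearly to $x$, with asymptotic factor at most
$\alpha/\sqrt{1-\alpha^2}$.
\end{theorem}

\begin{proof}
Assume that the current vector satisfies the starting conditions. Then
$\sin\phi\le\|r\|/(g-|E|)\le2\varepsilon\le2/5$, so $\rho>0$. By (\ref{eta}),
$|E|\le\|r\|\tan\phi\le3\varepsilon^2g$. Hence $\rho\ge1-7\varepsilon^2$. Since
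$18\varepsilon^2<1-2\alpha^2$,
\[
\rho^2-\alpha^2\ge1-\alpha^2-14\varepsilon^2>\alpha^2+4\varepsilon^2 .
\]
Write $w=\zeta u+v$ with $v\perp u$. Then (\ref{irqi}) says that $r^*v=1$ and
$Bv=\xi d-\zeta r$. Using $\xi d\perp r$ and (\ref{eta}), we find
\[
1=|(Gr)^*(\xi d-\zeta r)|^2\le\frac{\sin^2\phi}{\rho^2}\left(\xi^2+|\zeta|^2\|r\|^2\right).
\]
Thus $\|w\|^2\ge|\zeta|^2\ge(\rho^2-\alpha^2)/(\|r\|^2\sin^2\phi)$. As in
\cite[Theorem 6]{jia}, the optimality of the Rayleigh quotient turns this into a
bound for the new residual:
\[
\|r'\|^2\le\|(A-\theta I)u'\|^2=\frac{1+\xi^2}{\|w\|^2}\le
\frac{\sin^2\phi+\alpha^2}{\rho^2-\alpha^2}\,\|r\|^2 .
\]
This proves (\ref{anglerate}). Also
$|E'|\le|E|+\|(A-\theta I)u'\|\le(3\varepsilon^2+\varepsilon)g<g/2$, so the new
vector satisfies the starting conditions.
\end{proof}

{\bf Remark 2}. Theorem~\ref{osc} below shows that convergence can fail for every
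$\alpha>1/\sqrt2$.

\section{Sharp tolerances for the inexact RQI with a tuned preconditioned Lanczos}
\label{precond}

Let ${\cal Q}$ be a Hermitian positive definite preconditioner, which may change at
every outer step. The preconditioned Lanczos method is the Galerkin method on
\[
{\cal K}_m\left({\cal Q}^{-1}(A-\theta I),{\cal Q}^{-1}u\right).
\]
As in \cite{jia}, $\xi$ is still the residual norm of the original system. If
${\cal Q}u=u$, this subspace contains $u$, and there is again no iterate for $m=1$.

\begin{theorem}\label{tunedI}
Consider the preconditioned Lanczos method with ${\cal Q}_ku_k=u_k$ and the test
{\rm(\ref{test})}. If $c<c_*$, Theorem~{\rm\ref{main}} holds for every sequence of
such preconditioners, with $\gamma=\max\{\gamma_-(c),\gamma_+(c)\}$. If $\lambda$ is
interior and $c>c_*$, then for every $\varepsilon>0$ there are such preconditioners
with $\|{\cal Q}_k-I\|\le\varepsilon$ and an infinite run with earliest stopping for
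which
\[
0<\inf_k\phi_k\le\sup_k\phi_k\le\varepsilon .
\]
\end{theorem}

\begin{proof}
The steps are Galerkin steps, which proves the first claim. For the second, use the
coordinates of Section~\ref{lanczos} with $(\mu_1,\mu_2)=(-a,b)$. Let $\omega_*>0$
satisfy $h(\omega_*)=c_*$, and let $|\omega|$ be near $\omega_*$. For small real
$\chi$ put
\[
P=I-uu^*,\qquad D=I+(e^\chi-1)z_2z_2^*,\qquad {\cal Q}^{-1}=uu^*+PDP .
\]
Then ${\cal Q}$ is positive definite, ${\cal Q}u=u$ and $\|{\cal Q}-I\|=O(|\chi|)$.
For $m=2$ the subspace is spanned by $u$ and $v=PDr$. The iterate is a multiple of
$u-v/\sigma_\chi$, where
\[
\sigma_\chi=\frac{v^*(A-\theta I)v}{v^*r}
=\frac{\mu_1e^{-\omega}+\mu_2e^{\omega+2\chi}}{e^{-\omega}+e^{\omega+\chi}}+O(N).
\]
The $x$-component of $v$ is $O(N)$. Up to factors $1+O(N)$, the step therefore
multiplies $p_1$ by $1-\mu_1/\sigma_\chi$ and $p_2$ by $1-e^\chi\mu_2/\sigma_\chi$.
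At $N=0$ the second multiplier is $-e^{-2\omega-\chi}$ times the first. The
quantities $\omega'$, $E'/E$ and $\xi\|r\|$ are smooth in $(N,\omega,\chi)$ up to
$N=0$, and $\chi=0$ gives the unpreconditioned step. Hence
\[
\omega'=-(\omega+\chi)+O(N),\quad \frac{E'}{E}=\Lambda(\omega)+O(|\chi|+N),\quad
\xi\|r\|=h(\omega)+O(|\chi|+N).
\]

Fix $\omega_{\rm up}<\omega_*<\omega_{\rm down}$ close to $\omega_*$, so that
$|\Lambda(\omega_{\rm up})|>1>|\Lambda(\omega_{\rm down})|$. Then fix a sufficiently
small $E_*>0$, and start with $\omega_0=\omega_{\rm down}$ and $|E_0|=E_*$. At step
$k$ choose the small $\chi$ for which $|\omega_k+\chi|$ equals $\omega_{\rm up}$ if
$|E_k|<E_*$, and equals $\omega_{\rm down}$ otherwise.

As long as $|E_k|\le4E_*$, we have
$|\chi|\le\omega_{\rm down}-\omega_{\rm up}+O(E_*)$. So the step with $m=2$ is
accepted, and $1/2\le|E_{k+1}/E_k|\le2$. If the target is the same as at the
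preceding step, then $\chi=O(E_*)$. In that case $|E_k|$ increases if $|E_k|<E_*$
and decreases otherwise. By induction, $E_*/4\le|E_k|\le4E_*$ for all $k$. Since
$\sin^2\phi_k\asymp|E_k|$, the claim follows.
\end{proof}

The other tuning behaves differently. For positive definite $A$, the choice
${\cal Q}=A$ satisfies ${\cal Q}u=Au$ for every $u$.

\begin{theorem}\label{tunedA}
Let $A$ be positive definite, with an eigenpair $(\mu,z)$ such that $\mu<\lambda$.
Take ${\cal Q}=A$, earliest stopping, and $c>\lambda\mu/(\lambda+\mu)$. Then no run
with $u_0\in{\rm span}\{x,z\}$ and $0<\phi_0<\pi/2$ converges to $x$.
\end{theorem}

\begin{proof}
Put $m_j=u^*A^{-j}u$ and $p=\sin^2\phi\cos^2\phi$. In ${\rm span}\{x,z\}$ we have
\[
\|r\|^2=p(\lambda-\mu)^2,\quad m_2-m_1^2=p(\mu^{-1}-\lambda^{-1})^2,\quad
\theta m_2-m_1=p(\lambda-\mu)(\mu^{-2}-\lambda^{-2}).
\]
One inner step gives $w=m_1A^{-1}u/(m_1-\theta m_2)$. For this step
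$\tan\phi'=(\lambda/\mu)\tan\phi$ and
\[
\xi\|r\|=\frac{\theta\sqrt{m_2(m_2-m_1^2)}}{\theta m_2-m_1}\,\|r\|
=\theta\sqrt{m_2}\,\frac{\lambda\mu}{\lambda+\mu}.
\]
Two inner steps give the exact solution, with $\tan\phi'=\tan^3\phi$. So
$0<\phi_k<\pi/2$ for all $k$. As $\phi\to0$ we have $\theta\sqrt{m_2}\to1$. Thus
whenever $\phi_k$ is small enough, the first inner step is accepted and
$\phi_{k+1}>\phi_k$.
\end{proof}

Take $\mu=\lambda_{\min}$. A shift of $A$ makes $\mu$, and hence
$\lambda\mu/(\lambda+\mu)$, arbitrarily small while keeping $A$ positive definite
and leaving the gaps unchanged. So for this tuning no $c>0$ that depends only on $a$
and $b$ guarantees local convergence to an interior eigenvalue.

\section{An example without convergence just above the threshold}\label{example}

Theorem~\ref{sharp}(ii) allows a run to leave $x$ and converge to it later. We now
show that the constant $1/\sqrt2$, both in $c_*$ and in Theorem~\ref{angle}, cannot
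be increased even if we ask only for convergence and use no preconditioner. In the
example, cheap steps amplify the error until the test rejects them. Exact solves
then reduce the error, but they also restore a direction in which the cheap steps
are accepted again.

\begin{theorem}\label{osc}
For every $\vartheta>1$ there are $L>0$ and $c<\vartheta c_*$ with the following
property. Let $A={\rm diag}(-e^L,0,1)$ and $\lambda=0$, and use the unpreconditioned
Lanczos method with the test {\rm(\ref{test})} and earliest stopping. There is an
open set of starting vectors, with $x$ in its closure, from which the run is
infinite and satisfies
\[
\inf_k\|r_k\|>0,\qquad \xi_{k+1}\sin\phi_k\le\frac{\vartheta}{\sqrt2}\quad\mbox{for all }k .
\]
\end{theorem}

\begin{proof}
Take $\mu_1=-e^L$ and $\mu_2=1$ with $L$ small. All constants below are independent
of $L$. The positive solution of $h(\omega_*)=c_*$ satisfies
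$\cosh\omega_*=\sqrt2\cosh(L/2)$, so $\omega_*\to\log(1+\sqrt2)<1$ as $L\to0$.
Choose an integer $j$ such that
\[
\omega_c=\frac{(2j+1)L}{4}\in[\omega_*-4L,\ \omega_*-3L],
\]
and put $c=h(\omega_c)=c_*(1+O(L))$. The function $h$ decreases in $|\omega|$, and
$h'(\omega_c)$ is bounded away from zero. By (\ref{accept}), for $|\omega|\le1$ and
small $N$, the step with $m=2$ is
\begin{equation}\label{switch}
\mbox{accepted if }|\omega|\ge\omega_c+CN,\qquad
\mbox{rejected if }|\omega|\le\omega_c-CN .
\end{equation}
After a rejection the exact step is taken, provided that $E\neq0$.

{\em The drift of the direction.} We need the first order term in $\omega'$. For
$L=0$ we have $E=2N\sinh\omega+O(N^2)$, and the weights (\ref{weights}) give
$\sigma=\tanh\omega-(2-\tanh^2\omega)E+O(N^2)$. By (\ref{omegaprime}),
\[
\omega'=\omega-2\,{\rm artanh}\,\sigma=-\omega+2(1+\cosh^2\omega)E+O(N^2).
\]
Both $\omega'+\omega$ and $E$ are analytic in $(N,\omega,L)$ and vanish at $N=0$,
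and $E/N\ne0$ near $\pm\omega_*$. So $(\omega'+\omega)/E$ is continuous there, and
its value at $N=L=0$, $\cosh^2\omega=2$ is $6$. Near these points $E$ has the sign
of $\omega$.

Now suppose that $\bigl||\omega|-\omega_c\bigr|\le2L$ and $|E|\le L^{3/2}$. Then
$L\le\omega_*-|\omega|\le6L$, so $|\Lambda(\omega)|-1\asymp L$. For small $L$ the
step with $m=2$ therefore satisfies
\begin{equation}\label{growth}
5|E|\le|\omega|-|\omega'|\le7|E|,\qquad
|E'|-|E|\asymp L|E|\asymp L\,(|\omega|-|\omega'|).
\end{equation}
Let ${\cal S}$ be the set of unit vectors with
\[
\frac L4<|\omega|-\omega_c<\frac{5L}4,\qquad 0<|E|<L^2 .
\]
It is open and has $x$ in its closure. We show that every run from ${\cal S}$
returns to ${\cal S}$.

{\em The growth phase.} By (\ref{switch}), the first step from ${\cal S}$ has $m=2$.
While such steps are accepted and $|E|\le L^{3/2}$, relations (\ref{switch}) and
(\ref{growth}) show that $|\omega|$ decreases and stays above $\omega_c-O(L^{3/2})$.
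Its total decrease is thus at most $2L$. Summing (\ref{growth}) gives $|E|=O(L^2)$,
so the bound $|E|\le L^{3/2}$ persists. Since $|E|$ grows geometrically, the phase
must end with a rejection. Apply (\ref{switch}) to the rejected step and to the last
accepted one. This shows that, at the rejection, $|\omega|=\omega_c+O(L^2)$. The
total decrease of $|\omega|$ is then at least $L/5$, and summing (\ref{growth})
again gives $N\asymp|E|\asymp L^2$.

{\em The exact phase.} By (\ref{exact}), consecutive exact steps reduce $N$ to
$O(L^6)$, then to $O(L^{18})$, and so on. Each adds $L$ to $\omega$, and the errors
sum to $O(L^2)$. If the phase begins near $\omega_c$, one exact step gives
$\omega=\omega_c+L+O(L^2)$, and the run is back in ${\cal S}$. If it begins near
$-\omega_c$, then after $i$ exact steps
\[
\omega=-\omega_c+iL+O(L^2).
\]
For $1\le i\le j$ we have $|\omega|\le\omega_c-L/2+O(L^2)$, so the step with $m=2$
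is rejected again. For $i=j+1$ we have $\omega=\omega_c+L/2+O(L^2)$, and the run is
back in ${\cal S}$.

By (\ref{EN}), $E$ vanishes only at $\omega=-L/2$. In the exact phase $\omega$ is
within $O(L^2)$ of an odd multiple of $L/4$. Hence $|E|\ge C_1LN$ with $C_1>0$. So
all these exact steps exist, and each satisfies $N'\ge C_2L^2N^3$ with $C_2>0$.

The two phases therefore alternate forever. Each exact phase starts with
$N\asymp L^2$ and has at most $j+1$ steps, so during it $N$ stays above a positive
number that depends only on $L$. In a growth phase $|E|\asymp N$ and $|E|$
increases. Hence $\inf_k\|r_k\|>0$. Finally, $g=1$ and $|E_k|=O(L^2)$ throughout, so
\[
\xi_{k+1}\sin\phi_k\le\frac{\xi_{k+1}\|r_k\|}{1-|E_k|}\le\frac{c}{1-|E_k|}
=\frac1{\sqrt2}+O(L).
\]
A sufficiently small $L$ gives all the claims.
\end{proof}

{\bf Remark 1}. The lower bound for $\|r_k\|$ is extremely small when $\vartheta$ is
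near one. A code with a fixed outer tolerance may therefore terminate during an
exact phase. The example shows that no convergence theorem for all Hermitian
matrices can have a larger constant.

\section{Conclusions}\label{conc}

At a simple interior eigenvalue of any Hermitian matrix, the inner tolerance
$c/\|r_k\|$ gives local linear convergence of the inexact RQI with Lanczos exactly
when $c<\sqrt{ab/2}$. For the tolerance $\alpha/\sin\phi_k$, the threshold over all
Hermitian matrices is $1/\sqrt2$. The spectral spread can thus be removed from both
conditions of \cite{jia}, and the resulting constants cannot be improved. The first
threshold also holds uniformly over positive definite preconditioners with
${\cal Q}u_k=u_k$, but not over those with ${\cal Q}u_k=Au_k$.

One question remains open. If we fix the matrix, use no preconditioner, and ask only
for eventual convergence from all sufficiently good starting vectors, our results
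place the critical value of $c$ between $\sqrt{ab/2}$ and $\sqrt{ab}$.
Theorem~\ref{osc} shows that its ratio to the lower bound can be arbitrarily close
to one, but we have not determined it for each matrix.

\end{document}
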